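\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Duration-differentiated Energy Services\\ with a Limited Number of Tiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible loads can absorb the variability of renewable power only if the supplier knows enough about them. A duration-differentiated load needs constant power in a given number of time slots, and any slots will do. For a continuum of such loads, Nayyar, Negrete-Pincetic, Poolla and Varaiya gave a causal rule that serves everyone whenever the supply is adequate. Their rule uses the exact duration of every load. We determine how far this information can be reduced. The supplier knows the aggregate demand but distinguishes only $k$ tiers of loads, and each load takes the power it is offered until its need is met. Even with an adequate supply, some energy must then be bought or left unserved. In the worst case over populations and horizons, this energy is a fraction $(\ln k+O(\ln\ln k))/(2k)$ of the demand. The lower bound allows randomized tiers and a perfect supply forecast. It is matched by a menu of $k$ durations and a causal rule. With $T$ slots and $2\le k\le T/2$, the worst-case fraction is of order $\ln(\min\{k,T/k\})/k$. With one tier, its supremum over $T$ is $1/e$. The proofs rest on an exact adequacy condition for overbooked services that extends the majorization condition.
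\end{abstract}

\section{Introduction}\label{sec-intro}

A supplier of wind or solar power needs less reserve generation if it can choose when its customers are served. Customers describe their flexibility by selecting a service contract. The list of contracts therefore limits what the supplier can learn, and a practical list is short.

Nayyar, Negrete-Pincetic, Poolla and Varaiya \cite{source} study a continuum of \emph{duration-differentiated} (DD) loads, each needing constant power in any $h$ out of $T$ slots. They characterize adequate supplies by majorization. They also show that the causal Longest Leftover Duration First (LLDF) rule serves all loads from any adequate supply. The supplier can thus dispense with a forecast, but it must know every duration, and the market lists $T$ services.

Related work treats finitely many loads and supplemental purchases \cite{dd}, rate constraints \cite{rate}, and deadlines and arrival times \cite{cqv,mcqv}. The value of a forecast is studied in \cite{poc}, and a parallel theory for storage fleets in \cite{evans}. In these models the scheduler knows the requirements of the devices it controls. The effect of a short list is a classical question for priority service, where under smoothness assumptions $k$ classes forgo a surplus of order $1/k^2$ \cite{cw,wilson}. Scheduling with unknown or coarsely known job sizes has been studied mainly for delay objectives, see e.g.\ \cite{mpt,mitz}. We know of no earlier bound on the energy lost by limiting the number of DD services.

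In this paper the supplier distinguishes only $k$ \emph{tiers}. It may promise a tier ``up to $H$ slots'' and count on some loads stopping early. We call this \emph{overbooking}. We measure the \emph{shortfall}, which is the energy bought from outside plus the energy left unserved. With an adequate supply and known durations the shortfall is zero.

Our main result is that, with the best tiers and the best rule, the worst-case shortfall over populations, horizons and adequate supplies is the fraction
\[
\frac{\ln k+O(\ln\ln k)}{2k}
\]
of the demand. Each tier can be given a $1/k$ share of the energy, so one might expect a loss of order $1/k$. The logarithm arises because errors in many tiers draw on the same scarce slots. It is already present, up to a constant factor, when $T=k^2$, and neither a forecast nor randomization removes it. The matching upper bound does not depend on $T$. Without overbooking, no fixed number of tiers keeps the worst-case shortfall below a fraction less than one.

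We keep the continuum of \cite{source}. We assume throughout that the supplier knows the aggregate demand profile when it designs the tiers, and that loads do not decline power they still need.

In \S\ref{sec-adequacy} we find the adequacy condition for overbooked services and a causal rule that attains it. The main result is proved in \S\ref{sec-market}. Two extreme cases, one tier and $T-1$ tiers, are examined in \S\ref{sec-cases}. In \S\ref{sec-compare} we compare overbooked and firm services, and \S\ref{sec-conclusions} concludes.

\subsection*{Notation}
Slots are numbered $t=1,\dots,T$, and vectors are in boldface. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The indicator of an assertion $A$ is $\ind\{A\}$. All functions are measurable, and constants in $O(\cdot)$ are absolute.

\section{Adequacy Conditions}\label{sec-adequacy}

\textbf{Consumers} A load is a pair $(x,u)\in[0,1]\times[0,1)$. Its \emph{type} $x$ is private and specifies a need for $\ell(x)\ge0$ kW in $h(x)\in\{1,\dots,T\}$ slots. Its \emph{address} $u$ is public and says nothing about the type. Addresses let the supplier serve a representative fraction of a group. We put $d\mu=\ell(x)\,dx\,du$ and assume that the total demand $E=\int h\,d\mu$ is positive and finite. The pair $(\ell,h)$ is a \emph{population}.

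\textbf{Supply} The power available in slot $t$ is $q_t\ge0$. Sorting $\mathbf q$ gives the supply profile $p_1\ge\dots\ge p_T$. Its tails are $P(s)=\sum_{t>s}p_t$ for $s=0,\dots,T$.

\textbf{Demand} The demand profile is $d_t=\mu\{h\ge t\}$, with tails
\[
R(s)=\sum_{t>s}d_t=\int(h-s)_+\,d\mu .
\]
We call a supply \emph{adequate} if $R(s)\le P(s)$ for all $s$. By \cite[Theorem 2]{source}, this holds exactly when a supplier who knows all durations can serve all loads.

\textbf{Tiers} A \emph{tier map} assigns each load a tier $j(x,u)\in\{1,\dots,k\}$. The supplier sees the tier and the address. Dependence on $u$ allows randomized or personalized tiers.

\begin{definition}
A \emph{schedule} consists of purchases $a_t\ge0$ and a function $B(j,u,t)\in\{0,1\}$. Load $(x,u)$ is \emph{offered} slot $t$ if $B(j(x,u),u,t)=1$. It draws $\ell(x)$ in each offered slot until it has drawn power $h(x)$ times. The aggregate draw $e_t$ must satisfy $e_t\le q_t+a_t$. If $N(x,u)$ is the number of slots offered to the load, the \emph{shortfall} is
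\[
\sum_{t=1}^T a_t+\int(h-N)_+\,d\mu .
\]
A rule that produces a schedule for each $\mathbf q$ is \emph{causal} if its decisions in slot $t$ do not depend on $q_{t+1},\dots,q_T$.
\end{definition}

\begin{remark}
The definition covers a supplier who watches individual meters. Loads with the same power, tier and address look alike until they stop, and an offer to a stopped load has no effect. So an adaptive supplier produces the same draws as the schedule that records its offers to loads that have not stopped. In all our lower bounds $\ell$ is constant, so observing power levels would not help either.
\end{remark}

The order of the supply now matters. Take one tier with 1 MW of one-slot loads and 1 MW of two-slot loads. The supply $(2,1)$ serves everyone. With the supply $(1,2)$ and no purchases, at most half of the addresses can be offered the first slot, and at least half of the two-slot loads remain unfinished.

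\subsection{Adequacy}

\begin{definition}
A \emph{booking} is a function $H(x,u)\in\{0,\dots,T\}$ that depends only on the tier and the address. The profile $\mathbf p$ is \emph{adequate for $H$} if every ordering $\mathbf q$ of $\mathbf p$ admits a schedule with $N=H$ and no purchases.
\end{definition}

The offer count $N$ of any schedule is a booking. For a booking $H$ define
\[
Q_H(s)=\int\min\{h,(H-s)_+\}\,d\mu,\qquad
\Delta(H,\mathbf p)=\max_{s=0,\dots,T}\,[Q_H(s)-P(s)].
\]
The term $s=T$ shows that $\Delta\ge0$.

\begin{lemma}\label{lem-nec}
If $q_1\le\dots\le q_T$, every schedule satisfies $\sum_t a_t\ge\Delta(N,\mathbf p)$.
\end{lemma}
\begin{proof}
A load receives at least $(N-s)_+$ of its offers in the first $T-s$ slots. The energy drawn in these slots is therefore at least $Q_N(s)$. The supply in them is $P(s)$.
\end{proof}

\begin{theorem}\label{thm-adequacy}
The profile $\mathbf p$ is adequate for $H$ if and only if $Q_H(s)\le P(s)$ for $s=0,\dots,T$.
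\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{lem-nec}. Sufficiency follows from the purchasing version of Theorem~\ref{thm-alloc} below, which buys nothing when $\Delta=0$.
\end{proof}

With $T$ tiers and $H=h$ we have $Q_H=R$, and the condition is that of \cite{source}.

\subsection{Allocation}

We apply the LLDF priority of \cite{source} to the bookings. Let $y_t$ be $H$ minus the number of offers received before slot $t$. In slot $t$ we offer power to the loads with $y_t+u\ge\theta_t$, for a threshold $\theta_t\in[1,T+1]$. A threshold $\theta$ produces the draw
\[
W_t(\theta)=\mu\{y_t+u\ge\theta,\ H-y_t<h\}.
\]
This function is non-increasing and vanishes at $T+1$. It is continuous because $y_t$ is an integer and each address has measure zero. Let $\theta_t^0$ be the smallest $\theta\ge1$ with $W_t(\theta)\le q_t$. The rule has two versions.
\begin{itemize}
\item \emph{Rationing:} $\theta_t=\theta_t^0$ and $a_t=0$.
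\item \emph{Purchasing:} $\theta_t=\min\{\theta_t^0,\,T-t+1\}$ and $a_t=(W_t(\theta_t)-q_t)_+$.
\end{itemize}
Both are causal. They use the durations only through the aggregate draw $W_t$.

\begin{theorem}\label{thm-alloc}
For every booking $H$ and every ordering $\mathbf q$ of $\mathbf p$, both versions satisfy $N\le H$ and
\begin{equation}\label{eq-alloc}
\sum_t a_t+\int\big[\min\{h,H\}-\min\{h,N\}\big]\,d\mu\ \le\ \Delta(H,\mathbf p).
\end{equation}
The purchasing version has $N=H$.
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{Shortfall}

For real $h,H,s\ge0$ define
\[
\omega(h,H,s)=\min\{h,s\}+\min\{h,(H-s)_+\}-\min\{h,H\}.
\]
Expanding the minima gives
\begin{equation}\label{eq-omega}
\omega(h,H,s)=
\begin{cases}
\min\{h,\ s,\ (H-s)_+,\ H-h\}, & H\ge h,\\
(\min\{h,s\}-H)_+, & H\le h .
\end{cases}
\end{equation}
In particular $\omega\ge0$, and $\omega$ is non-decreasing in $H$ for $H\ge h$. It is $1$-Lipschitz in $h$, since its derivative $\ind\{h<s\}+\ind\{h<H-s\}-\ind\{h<H\}$ lies in $[-1,1]$. Put
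\[
\Omega_H(s)=\int\omega(h,H,s)\,d\mu,\qquad \Omega_H^*=\max_{s\ge0}\Omega_H(s).
\]
The function $\Omega_H$ is linear between consecutive integers and constant for $s\ge T$. So the maximum is attained in $\{0,\dots,T\}$.

\begin{corollary}\label{cor-short}
(a) For every booking $H$ and every supply, both versions of the rule have shortfall at most
\[
\Omega^*_H+\max_{s=0,\dots,T}[R(s)-P(s)].
\]
For an adequate supply this bound equals $\Omega_H^*$.

(b) On the adequate supply $\mathbf q=(d_T,\dots,d_1)$, every schedule has shortfall at least $\Omega_N^*$.
\end{corollary}
\begin{proof}
Since $\int\min\{h,s\}\,d\mu=E-R(s)$, we have
\[
E-Q_H(0)+\Delta(H,\mathbf p)=\max_{s=0,\dots,T}\,[\Omega_H(s)+R(s)-P(s)].
\]
The shortfall of a schedule is $\sum_ta_t+E-Q_N(0)$. Part (a) now follows from \eqref{eq-alloc}. Part (b) follows from Lemma~\ref{lem-nec}, with $H=N$ and $P=R$.
\end{proof}

Thus, for each population and each tier map, the best guarantee over adequate supplies is exactly $\inf_H\Omega^*_H$. The supply in (b) does not depend on the tiers or on the rule, so announcing it in advance does not improve this guarantee.

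\section{Market Implementation with $k$ Tiers}\label{sec-market}

The simplest way to create tiers is a \emph{menu}, which works as follows.
\begin{itemize}
\item Services: At most $k$ durations are listed, the largest being at least the longest duration in the population.
\item Consumers: Each load books the shortest listed duration $H\ge h$. This is its cheapest sufficient service when prices increase with duration.
\item Supplier: The supplier runs either version of the rule. With the purchasing version, every load is fully served.
\end{itemize}

We compare menus with all other designs. The least worst-case relative shortfall is
\begin{equation}\label{eq-eps}
\eps(k,T)=\sup_{(\ell,h)}\ \inf_{j,\ \text{rule}}\ \sup_{\mathbf q\ \text{adequate}}\frac{\text{shortfall}}{E}
=\sup_{(\ell,h)}\ \inf_{j,H}\ \frac{\Omega_H^*}{E}.
\end{equation}
The second equality is Corollary~\ref{cor-short}, and it holds whether or not rules are required to be causal. Let $\eps(k)=\sup_T\eps(k,T)$.

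\begin{theorem}\label{thm-main}
(i) As $k\to\infty$,
\[
\frac{\ln k-3\ln\ln k-O(1)}{2k}\ \le\ \eps(k)\ \le\ \frac{\ln k+4\ln\ln k+O(1)}{2k}.
\]
(ii) If $2\le k\le T/2$ and $m=\min\{k,T/k\}$, then
\[
\frac{\ln m}{80k}\ \le\ \eps(k,T)\ \le\ \frac{9\ln m}{k}.
\]
The upper bounds are achieved by menus that depend only on $k$, $T$ and $\mathbf d$. The lower bounds hold for loads of equal power and a supply known in advance.
\end{theorem}

We first construct the hard populations and then the menus.

\subsection{Lower Bound}

The only property of a booking that we use is that it takes at most $k$ values at each address. The hard population spreads its energy evenly over the logarithm of the duration. Booking too little is then costly, because all such errors add up at $s=T$. Booking too much by a fraction $\tau$ costs $\tau h$ at every $s$ between $\tau h$ and $h$, a range of logarithmic length $\ln(1/\tau)$.

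\begin{lemma}\label{lem-lower}
Let $0<L<k$ and $T\ge ke^L$. Put $\Lambda=\ln(k/L)$, $\alpha=\sqrt{1+L/\Lambda}$ and $\beta=\sqrt2$. Then
\[
\eps(k,T)\ \ge\ \frac{1}{kL+1}\left(\frac{L^2}{2(\alpha+\beta)^2}-1\right).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the population.} Take $\ell\equiv(1-e^{-L})/k$, and reparametrize the types by $v\in[0,L]$ so that $d\mu=k^{-1}e^{-v}\,dv\,du$. Let
\[
g=ke^v,\qquad h=\lceil g\rceil\le T .
\]
Then $g\,d\mu=dv\,du$. The total mass of $\mu$ is at most $1/k$, so $E\le L+1/k$. Fix any tier map and any booking $H$. Since $\omega$ is $1$-Lipschitz in its first argument,
\begin{equation}\label{eq-Z}
Z:=\sup_{s\ge0}\int\omega(g,H,s)\,d\mu\ \le\ \Omega_H^*+1/k .
\end{equation}
Put $\tau=L/k=e^{-\Lambda}<1$ and $\xi=\ln(H/g)\in[-\infty,\infty)$.

\emph{Step 2: bookings that are too short.} By \eqref{eq-omega}, and because $1-e^{-z}\ge z/2$ on $[0,1]$,
\[
\omega(g,H,T)=(g-H)_+=g(1-e^{-\xi_-})\ge\tfrac12\,g\min\{\xi_-,\tau\}.
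\]
Integration gives
\begin{equation}\label{eq-under}
\iint\min\{\xi_-,\tau\}\,dv\,du\le 2Z=\beta^2Z .
\end{equation}

\emph{Step 3: bookings that are too long.} If $H>g$ and $\tau g\le s\le g$, then \eqref{eq-omega} gives
\[
\omega(g,H,s)\ge\min\{\tau g,\,H-g\}\ge g\min\{\tau,\xi\}.
\]
Under the measure $ds/s$, the interval $[\tau g,g]$ has mass $\Lambda$. It is contained in $I=[\tau k,ke^L]$, which has mass $L+\Lambda$. Since $\omega\ge0$,
\[
(L+\Lambda)Z\ge\int_I\int\omega(g,H,s)\,d\mu\,\frac{ds}{s}\ge\Lambda\iint\min\{\xi_+,\tau\}\,dv\,du .
\]
Therefore
\begin{equation}\label{eq-over}
\iint\min\{\xi_+,\tau\}\,dv\,du\le\alpha^2Z .
\end{equation}

\emph{Step 4: only $k$ values are available.} We use the covering argument familiar from scalar quantization \cite{gn}. Let
\[
c(v,u)=\frac{\min\{\xi_+,\tau\}}{\alpha}+\frac{\min\{\xi_-,\tau\}}{\beta}.
\]
By \eqref{eq-under} and \eqref{eq-over}, $\iint c\,dv\,du\le(\alpha+\beta)Z$.

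Fix $u$ and let $0\le r<r_0:=\tau/(\alpha+\beta)$. Both $\alpha r$ and $\beta r$ are less than $\tau$, so $c(v,u)\le r$ implies
\[
-\beta r\le\ln(H/k)-v\le\alpha r .
\]
At address $u$ the booking takes at most $k$ values. Hence $\{v:c(v,u)\le r\}$ has length at most $k(\alpha+\beta)r$, and
\[
\int_0^Lc(v,u)\,dv\ge\int_0^{r_0}\big[L-k(\alpha+\beta)r\big]\,dr=\frac{L^2}{2k(\alpha+\beta)} .
\]
Integrating over $u$ gives $Z\ge L^2/(2k(\alpha+\beta)^2)$. The lemma follows from \eqref{eq-Z}, \eqref{eq-eps} and $E\le L+1/k$.
\end{proof}

A simpler population handles short horizons.

\begin{lemma}\label{lem-short}
If $T\ge2k$, then $\eps(k,T)\ge1/(4k+2)$.
\end{lemma}
\begin{proof}
Give each of the durations $1,\dots,2k$ mass $1$ under $\mu$, so that $E=k(2k+1)$. At each address, at least $k$ of these durations are not values of $H$. Thus $\mu\{H\ne h\}\ge k$. By \eqref{eq-omega}, $H>h$ implies $\omega(h,H,1)=1$, and $H<h$ implies $\omega(h,H,T)\ge1$. So $2\Omega_H^*\ge\Omega_H(1)+\Omega_H(T)\ge k$.
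\end{proof}

\subsection{Menu Design}

\begin{lemma}\label{lem-upper}
Let $k\ge2$, $r=\lceil\ln k\rceil$ and $n=\lfloor k/(r+1)\rfloor$. For each population and each of the following bounds, there is a menu of at most $k$ durations that satisfies it:
\begin{align}
\Omega_H^*/E&\le\frac{\ln k+4}{k},\label{eq-up1}\\
\Omega_H^*/E&\le\frac{\frac12\ln k+2\ln(r+1)+7}{nr},\label{eq-up2}\\
\Omega_H^*/E&\le(2T/k)^{2/k}-1\qquad(\text{if }k\le T).\label{eq-up3}
\end{align}
\end{lemma}
\begin{proof}
Scale $\ell$ so that $E=1$. Let $\eta:(0,1]\to\{1,\dots,T\}$ be the non-decreasing quantile function of $h$ under the probability measure $h\,d\mu$, and set $\eta(0)=1$. This function depends only on $\mathbf d$.

\emph{Step 1: menus from cut points.} Take cut points $0=z_0<z_1<\dots<z_K=1$ with $K\le k$, and suppose that each \emph{cell} $(z_{i-1},z_i]$ has length at most $w$. Put $b_i=\eta(z_i)$ and list the durations $b_1,\dots,b_K$. For $z$ in cell $i$ we have $b_{i-1}\le\eta(z)\le b_i$, and a load of duration $\eta(z)$ books at most $b_i$. Fix $s\ge1$; the case $s=0$ is trivial since $\Omega_H(0)=0$. By \eqref{eq-omega},
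\[
\Omega_H(s)\le\sum_{i}\int_{z_{i-1}}^{z_i}\min\left\{1,\ \frac s\eta,\ \frac{(b_i-s)_+}{\eta},\ \frac{b_i}{\eta}-1\right\}dz .
\]
Cells with $b_i\le s$ contribute nothing. At most one cell has $b_{i-1}\le s<b_i$, and it contributes at most $w$. Call the remaining cells, those with $b_{i-1}>s$, \emph{high}.

Let $f$ be the integrand at a point of a high cell, and let $\rho=\eta/b_i\le1$. Since $f\le1/\rho-1$ and $f\le s/\eta$,
\[
f=\rho f+(1-\rho)f\le(1-\rho)+(1-\rho)\frac s\eta\le\ln\frac{b_i}{\eta}+\left(\frac s{b_{i-1}}-\frac s{b_i}\right).
\]
The terms in parentheses are non-negative and sum to at most $1$ over the high cells. Using $f\le s/\eta$ once more, we obtain
\begin{equation}\label{eq-G}
\Omega_H(s)\le2w+\sum_{i\ \text{high}}G_i,\qquad
G_i=\int_{z_{i-1}}^{z_i}\min\left\{\frac s\eta,\ \ln\frac{b_i}\eta\right\}dz .
\end{equation}

\emph{Step 2: a first estimate.} For any set $\mathcal C$ of at most $M$ high cells, where $M\ge1$,
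\begin{equation}\label{eq-crude}
\sum_{i\in\mathcal C}G_i\le w(\ln M+2).
\end{equation}
Indeed, the cells with $b_i\le Ms$ contribute at most $w\sum\ln(b_i/b_{i-1})\le w\ln M$. At most one cell has $b_{i-1}\le Ms<b_i$, and it contributes at most $w$. Each remaining cell has $\eta>Ms$ and contributes at most $w/M$.

For $k$ cells of length $w=1/k$, \eqref{eq-G} and \eqref{eq-crude} give \eqref{eq-up1}.

\emph{Step 3: the factor one half.} Divide $(0,1]$ into $n$ \emph{blocks} of equal length, and let $w=1/(nr)\ge1/k$. In a block $(a,a']$ place cut points at $a'$ and at $a+(i+\phi)w$ for $i=0,\dots,r-1$, with an offset $\phi\in(0,1)$. This gives $n(r+1)\le k$ cells, each of length at most $w$.

Let $\hat z$ be the first cut point at or above $z$. If $\phi$ is uniformly distributed, then for fixed $z\in(a,a']$ the point $\hat z$ is distributed as $\min\{z+U,a'\}$, with $U$ uniform on $[0,w]$. The function $V(z)=\ln\eta(\min\{z,a'\})$ is non-decreasing, so
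\[
\int_a^{a'}[V(z+U)-V(z)]\,dz=\int_{a'}^{a'+U}V-\int_a^{a+U}V\le U\,[V(a')-V(a)].
\]
The mean of $U$ is $w/2$. Hence each block has an offset, independent of $s$, for which
\begin{equation}\label{eq-half}
\int_a^{a'}\ln\frac{\eta(\hat z)}{\eta(z)}\,dz\le\frac w2\ln\frac{\eta(a')}{\eta(a)} .
\end{equation}
Fix these offsets. We bound the sum in \eqref{eq-G} block by block.
\begin{itemize}
\item Blocks with $\eta(a')\le s$ contain no high cell.
\item Blocks with $s<\eta(a)\le\eta(a')\le ks$ together contribute at most $(w/2)\ln k$, by \eqref{eq-half}.
\item Blocks with $\eta(a)>ks$ have $s/\eta\le1/k$, and together contribute at most $1/k\le w$.
\item Every other block has $\eta(a)\le s<\eta(a')$ or $\eta(a)\le ks<\eta(a')$. There are at most two of these. By \eqref{eq-crude}, each contributes at most $w(\ln(r+1)+2)$.
\end{itemize}
Adding these bounds to the term $2w$ in \eqref{eq-G} proves \eqref{eq-up2}.

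\emph{Step 4: short horizons.} Let $1+\gamma=(2T/k)^{2/k}$. Define $b_0=0$ and $b_{i+1}=\lfloor(1+\gamma)(b_i+1)\rfloor$. Then
\[
b_{i+1}\ge b_i+1\qquad\text{and}\qquad b_{i+1}+1>(1+\gamma)(b_i+1).
\]
Use the first inequality for $\lfloor k/2\rfloor$ steps and the second for the remaining $\lceil k/2\rceil$ steps. This gives $b_k+1>(k/2)(1+\gamma)^{k/2}=T$, so $b_k\ge T$. The menu $\{\min\{b_i,T\}:1\le i\le k\}$ has $H-h\le\gamma h$ for every load. Now \eqref{eq-up3} follows from $\omega\le H-h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
(i) Since $nr=k(1-O(1/\ln k))$, the upper bound follows from \eqref{eq-up2}. For the lower bound take $k$ large, and apply Lemma~\ref{lem-lower} with $L=(\ln k)^3$ and $T=\lceil ke^L\rceil$. Then $\Lambda=\ln k-3\ln\ln k$ and $\sqrt{L/\Lambda}\ge\ln k$. It follows that
\[
\alpha+\beta\le\sqrt{L/\Lambda}+3\le\sqrt{L/\Lambda}\,\Big(1+\frac3{\ln k}\Big),
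\qquad
\frac{L^2}{2(\alpha+\beta)^2}\ge\frac L2(\Lambda-6).
\]
Hence $\eps(k)\ge(\Lambda-O(1))/(2k)$.

(ii) Note that $2\le m\le k$. If $m=k$, then \eqref{eq-up1} gives $\eps(k,T)\le7(\ln m)/k$. If $m=T/k$, then \eqref{eq-up3} gives $\eps(k,T)\le e^z-1$ with $z=(2/k)\ln(2m)$. Here $z\le\ln4$ and $z\le4(\ln m)/k$. By convexity, $e^z-1\le3z/\ln4\le9(\ln m)/k$.

For the lower bound put $L=\ln m$. If $L<7$, Lemma~\ref{lem-short} gives $\eps(k,T)\ge1/(6k)\ge L/(80k)$. If $L\ge7$, apply Lemma~\ref{lem-lower}, which is allowed because $ke^L=km\le T$. We have $\Lambda\ge\ln(k/\ln k)\ge\frac12\ln k\ge L/2$. So $(\alpha+\beta)^2\le(\sqrt3+\sqrt2)^2<10$, and
\[
\eps(k,T)\ge\frac{L^2/20-1}{kL+1}\ge\frac{L^2/40}{2kL}=\frac L{80k}. \qedhere
\]
\end{proof}

\begin{remark}
To keep the shortfall below a fraction $\delta$ of the demand for all populations, horizons and adequate supplies, the number of tiers that is necessary and sufficient is $(1+o(1))\ln(1/\delta)/(2\delta)$ as $\delta\to0$. This is the same whether the supplier must serve every load or is forbidden to buy. The lower bound applies to the sum of the two losses, and a menu achieves the upper bound with either loss equal to zero.
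\end{remark}

\begin{remark}
The population may be any feasible allocation in the market of \cite{source}, for example a welfare maximizing one. If outside energy costs $C$ per unit, that allocation can be delivered through $k\ge2$ listed services at an extra cost of at most $CE(\ln k+4)/k$, whatever the utilities. This is a statement about delivery. We make no claim about equilibrium prices for the shorter menu.
\end{remark}

\section{Illustrative Cases}\label{sec-cases}

\subsection{A single tier}\label{sec-one}

With one tier, consumers declare nothing about their durations. The constant below is familiar from online matching \cite{kvv}, including versions with unknown budgets \cite{udwani}. Corollary~\ref{cor-short} essentially reduces our problem to the minimax regret pricing game of Bergemann and Schlag \cite{bs}, and the two distributions in the proof are the optimal strategies of that game.

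\begin{theorem}\label{thm-one}
$\eps(1)=1/e$.
\end{theorem}
\begin{proof}
Let $E=1$ and $D(s)=\int\min\{h,s\}\,d\mu$ for real $s\ge0$. A booking now depends only on $u$, so
\begin{equation}\label{eq-one}
\Omega_H(s)=D(s)-\int_0^1\big[D(H)-D((H-s)_+)\big]\,du .
\end{equation}

For the upper bound, let $H(u)$ be the least integer with $D(H(u))\ge e^{-u}$. The bracket in \eqref{eq-one} is non-negative, so only integers $s$ with $D(s)>1/e$ need attention. For $u\ge-\ln D(s)$ we have $H(u)\le s$, and the bracket is at least $e^{-u}$. Its integral is therefore at least $D(s)-1/e$, and $\Omega_H(s)\le1/e$.

For the lower bound consider the \emph{dyadic population}. It has $T=2^{n-1}$ and durations $1,2,4,\dots,2^{n-1}$, each carrying energy $1/n$. Then $D(s)=\frac1n\sum_{i=0}^{n-1}\min\{1,s2^{-i}\}$, and telescoping gives $D(2s)-D(s)\le1/n$ for all $s\ge0$.

Take any booking and write $Y=D(H)$. For $z\in[0,1]$ choose a real $s$ with $D(s)=z$. If $H>2s$, the bracket in \eqref{eq-one} is at most $D(H)-D(H/2)\le1/n$. If $H\le2s$, the bracket is at most $Y$, and $Y\le z+1/n$. Thus
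\begin{equation}\label{eq-game}
\Omega_H^*\ge z-\frac1n-\int_0^1Y\,\ind\{z\ge Y-1/n\}\,du .
\end{equation}
Let $\nu$ be the probability measure with density $1/(ez^2)$ on $[1/e,1)$ and an atom of mass $1/e$ at $1$. Its mean is $2/e$, and $z\,\nu([z,1])\le1/e$ for every $z\le1$. So $Y\nu([Y-1/n,1])\le1/e+1/n$. Integrating \eqref{eq-game} against $\nu$ gives $\Omega_H^*\ge1/e-2/n$. Let $n\to\infty$.
\end{proof}

\subsection{One tier too few}

One might hope to make up for missing tiers by enlarging the renewable plant, that is, by multiplying $\mathbf q$ by a constant. No constant guarantees full service, even with $T-1$ tiers.

\begin{theorem}
Let $k<T$ and $\lambda\ge1$. There are a population and an adequate supply $\mathbf q$ such that no schedule with $k$ tiers serves almost every load in full from $\lambda\mathbf q$ without purchases.
\end{theorem}
\begin{proof}
Give duration $i$ mass $\rho^i$ for $i=1,\dots,T$, where $0<\rho<1/(\lambda T^3)$. Let $\mathbf q=(d_T,\dots,d_1)$, and suppose such a schedule exists. At each address some duration is not a value of $N$. So there is a duration $i$ that is missed on a set of addresses of measure at least $1/T$. At these addresses, almost every load of duration $i$ has $N\ge i+1$. Hence $Q_N(i)\ge\rho^i/T$. But Lemma~\ref{lem-nec} requires $Q_N(i)\le\lambda R(i)\le\lambda T^2\rho^{i+1}$, which contradicts the choice of $\rho$.
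\end{proof}

\section{Firm vs overbooked services}\label{sec-compare}

A supplier could also list $k$ durations and apply the theory of \cite{source} to the booked durations. It would then offer each load $H$ slots and provide for a draw in all of them. We call such services \emph{firm}. They require in particular that
\[
\int H\,d\mu\le\sum_t(q_t+a_t).
\]

Take the dyadic population of \S\ref{sec-one}, and let $\mathbf q$ be any ordering of $\mathbf d$. With $A=\sum_ta_t$, firm services have $\int H\,d\mu\le1+A$. Loads with $h\le H/n$ therefore receive energy at most $(1+A)/n$.

To bound the energy received by the other loads, fix an address and one of the at most $k$ positive values $b$ that $H$ takes there. The loads with this booking and with $h>b/n$ receive at most
\[
\frac1n\sum_{i:\,2^i>b/n}\min\{1,b2^{-i}\}\le\frac{\log_2n+3}{n}.
\]
So the shortfall of firm services is at least
\[
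A+1-\frac{1+A}{n}-\frac{k(\log_2n+3)}n\ \ge\ 1-\frac{k(\log_2n+4)}{n}.
\]
For fixed $k$ this tends to $1$, the entire demand, as $n\to\infty$. On the same population and supply, an overbooked menu with $k\ge2$ has shortfall at most $(\ln k+4)/k$ by \eqref{eq-up1}. A guarantee that is uniform in the horizon thus depends on reusing the energy released by loads that stop early.

\section{Conclusions}\label{sec-conclusions}

The allocation theorem of \cite{source} needs no supply forecast, but it does need the durations. For a continuum of loads that accept power until they are satisfied, we gave an exact adequacy condition for a supplier who knows only their tiers, together with a causal rule that attains it. In the worst case over populations and horizons, $k$ tiers cost asymptotically a fraction $(\ln k)/(2k)$ of the demand. An overbooked menu fitted to the demand profile achieves this rate, and no other use of $k$ tiers improves on it.

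Several questions remain. We have not determined $\eps(k)$ exactly for any $k\ge2$. Our example for the constant $1/2$ uses a horizon that is superpolynomial in $k$, and for polynomial horizons we obtain only the order. Loads that can decline offers, or send messages during the period, fall outside the model and may do better.

\appendix
\section*{Proof of Theorem~\ref{thm-alloc}}

Since $\theta_t\ge1$ and $u<1$, only loads with $y_t\ge1$ are offered slot $t$. So $y_t\ge0$ for all $t$, and $N\le H$. In the purchasing version, every load with $y_t\ge T-t+1$ is offered slot $t$. By induction $y_t\le T-t+1$, so $y_{T+1}=0$ and $N=H$.

To prove \eqref{eq-alloc}, run either version to the end. We build a set $S$ of slots backwards in time. Start with $\sigma_{T+1}=0$. For $t=T,\dots,1$, put $t$ in $S$ if and only if
\[
a_t=0\quad\text{and}\quad\theta_t\le\sigma_{t+1}+1,
\]
and set $\sigma_t=\sigma_{t+1}+\ind\{t\in S\}$. Then $\sigma_{t+1}\le T-t$, and all purchases occur outside $S$. Let $s=\sigma_1=|S|$. The set has two properties.
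\begin{itemize}
\item[(A)] If $t\in S$, every load with $y_t\ge\sigma_t$ is offered slot $t$.
\item[(B)] If $t\notin S$, then $e_t=q_t+a_t$, and every load offered slot $t$ has $y_t\ge\sigma_t+1$.
\end{itemize}
Property (A) holds because $\theta_t\le\sigma_t$. For (B), note that $\sigma_t=\sigma_{t+1}$ and consider two cases.
\begin{enumerate}
\item If $a_t>0$, then $\theta_t=T-t+1\ge\sigma_t+1$, and $e_t=q_t+a_t$ by the definition of $a_t$.
\item If $a_t=0$, then $W_t(\theta_t)\le q_t$, so $\theta_t=\theta_t^0$. Also $\theta_t>\sigma_t+1\ge1$. The minimality of $\theta^0_t$ and the continuity of $W_t$ give $e_t=q_t$.
\end{enumerate}
In both cases an offered load has $y_t+u\ge\sigma_t+1$. As $y_t$ is an integer and $u<1$, this proves (B).

We claim that every load is offered exactly $\min\{H,s\}$ slots of $S$. Fix a load and follow the quantity $m_t=\min\{y_t,\sigma_t\}$.
\begin{itemize}
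\item If $t\notin S$, then $\sigma_{t+1}=\sigma_t$. By (B), $y_t$ can decrease only if it exceeds $\sigma_t$. So $m_{t+1}=m_t$.
\item If $t\in S$ and $y_t\ge\sigma_t$, the load is offered the slot by (A). Both arguments decrease by one, so $m_{t+1}=m_t-1$.
\item If $t\in S$ and $y_t\le\sigma_t-1=\sigma_{t+1}$, then $m_t=y_t$ and $m_{t+1}=y_{t+1}$.
\end{itemize}
Thus $m_t$ decreases by one when the load is offered a slot of $S$, and is otherwise unchanged. Since $m_1=\min\{H,s\}$ and $m_{T+1}=0$, the claim follows.

Each load therefore receives $N'=N-\min\{H,s\}$ offers outside $S$, and draws power in at most $\min\{h,N'\}$ of them. The $T-s$ slots outside $S$ have total supply at least $P(s)$. By (B),
\begin{equation}\label{eq-app1}
P(s)+\sum_ta_t\le\sum_{t\notin S}e_t\le\int\min\{h,N'\}\,d\mu .
\end{equation}
The interval $[N',(H-s)_+]$ is the interval $[N,H]$ shifted to the left by $\min\{H,s\}$. Since $z\mapsto\min\{h,z\}$ is concave,
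\begin{equation}\label{eq-app2}
\min\{h,H\}-\min\{h,N\}\le\min\{h,(H-s)_+\}-\min\{h,N'\}.
\end{equation}
Integrate \eqref{eq-app2} and add \eqref{eq-app1}. The left side of \eqref{eq-alloc} is then at most $Q_H(s)-P(s)\le\Delta(H,\mathbf p)$. \qed

\end{document}
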